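# Selfish Parking Strategies in Wide Lots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Where should you park if all the other drivers are also trying to do as well as they can? We answer this question for wide versions of the Krapivsky–Redner parking model: a street with a growing number of lanes ($d=1$), a planar lot ($d=2$), or a lattice lot of higher dimension $d$. Cars arrive at rate $\lambda\to\infty$, enter anywhere on the perimeter, and leave at unit rate. Driving costs $\epsilon<1$ times as much as walking, and drivers are patient enough to cross the lot many times but not to inspect all of it. We construct a strategy that, when everybody uses it, cannot be beaten to leading order by any rule, however adaptive. If the $\lambda$ best spots form a ball of radius $R$, almost all drivers take the first vacancy in this ball. They head straight for the target down to the radius $[d(1-\epsilon)/(d+\epsilon)]^{1/(d+1)}R$, and cruise inside it. We also prove that every Nash equilibrium in which drivers try spots in a preplanned order has asymptotically the same cruising core and the same cost, namely the cost of parking at the edge of the ball. No independence between spots is assumed.

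## 1. Introduction

A driver approaching a popular destination sees an open spot. Should she take it? That depends on the vacancies ahead, and those were left by drivers who faced the same decision. Advice on parking is self-consistent only if it remains good advice after everybody follows it.

Krapivsky and Redner [1] introduced a minimal model of this feedback. Cars arrive at a one-lane lot at rate $\lambda$, each leaves at unit rate, and a driver pays for driving and for walking. They compared meek drivers, who park behind everybody else, prudent drivers, who take the first gap, and optimistic drivers, who go to the target and backtrack. They later treated threshold rules [2]. The optimal strategy was left as a challenge in [1], where the obstacle was also identified. Optimal stopping theory, from [3] to the recent [4], takes the law of the vacancies as given, whereas here the strategy generates it.

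In transportation economics this loop is usually closed by a decoupling approximation, in which spots are vacant independently with self-consistent probabilities [5–7]. In that setting Anderson and de Palma [6] showed that unpriced spots near a destination are overused as a common resource, and that prices can correct this. Decoupling can be inaccurate, however, because occupied spots bunch together [8, 9]. Equilibria between particular heuristics have been studied without this approximation by simulation [10]. We know of no earlier derivation of an explicit spatial search equilibrium from the arrival and departure process itself.

Here we give such a derivation for lots whose capacity is much larger than their diameter. This condition includes planar lots, but it excludes the single lane of [1], where we show that the answer is different. The economic idea that competition dissipates the value of good spots is in [6]. Our contributions are the explicit solution and the proof that it governs the correlated process.

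The next section defines the game and states the results. In Sec. 3 we prove two estimates on vacancies that hold for every mixture of preplanned searches. Sections 4 and 5 use them to determine the cost and the traffic in all equilibria of that class. In Sec. 6 we construct a strategy and show that no adaptive driver can beat it to leading order.

## 2. Parking Strategies and Equilibrium

Fix $d\ge1$, $b>1$ and $0<\epsilon<1$, and let $|x|$ be the $\ell^1$ norm. The lot is the nearest-neighbor graph

$$\Lambda=\{z=(x,i):\ x\in\mathbb Z^d,\ |x|\le bR,\ 1\le i\le W\},\qquad \lambda=W(2R)^d/d!\,.$$

The walking distance from $z$ to the target is $|z|=|x|$, and the second relation defines $R$ so that about $\lambda$ spots have $|z|\le R$. Spots with $|z|=\lfloor bR\rfloor$ are *gates*. The case $d=1$ is a street with $W$ lanes, and $d=2$, $W=1$ is a planar lot.

As in [1], cars arrive as a Poisson process of rate $\lambda$, each parked car leaves at rate 1, and the lot does not change during a search. A driver who *tries* a vacant spot parks there. After each failed try she gives up with probability $\theta$ and stops where she is, without occupying a spot. If she makes $S$ moves and stops at $X$, her cost is $\epsilon S+|X|$. Throughout we assume that, as $\lambda\to\infty$,

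$$W=o(R),\qquad R\ll 1/\theta\ll\lambda. \tag{1}$$

Thus a search of length $O(R)$ is almost never abandoned, but nobody inspects the whole lot. Condition (1) implies $M:=\lambda/R\to\infty$.

We distinguish three notions.

1. A **plan** is a gate together with an infinite list of spots to be tried in order. The driver follows a fixed shortest path to each entry and ignores the spots on the way. Every try takes at least one move, which may be idle.
2. A **strategy** $\mu$ is a probability distribution on plans, which drivers sample independently.
3. A **rule** is any randomized behavior of a driver who starts at a gate, sees the state of every spot she reaches, remembers everything, and decides after each move whether to try the current spot.

If everybody uses $\mu$, the lot is a finite Markov chain. It can always empty, so its steady state is unique. Let $\mathcal C(\mu',\mu)$ be the expected cost of one driver who uses the strategy or rule $\mu'$ in this steady state. We call $\mu$ an *equilibrium* if $\mathcal C(\mu,\mu)\le\mathcal C(\mu',\mu)$ for all strategies $\mu'$. A family $\mu_\lambda$ is an *asymptotic equilibrium* if this holds up to an error $o(R)$ that is uniform in $\mu'$.

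Equilibria exist. Plans form a compact metric space, and since $\theta>0$ the costs and transition rates are continuous in the plan. The unique steady state is therefore continuous in $\mu$. Hence $\mathcal C$ is continuous, and it is linear in $\mu'$, so the Kakutani–Fan–Glicksberg theorem [11] gives a fixed point of the best-response correspondence.

Write $\hat z=x/R$, $B=\{|x|\le b\}$ and $D=\{|x|<1\}$. Normalize Lebesgue measure $dx$ so that $D$ has measure 1. Define

$$r_*=\Big[\frac{d(1-\epsilon)}{d+\epsilon}\Big]^{\frac1{d+1}},\qquad c_*=\Big(1+\frac\epsilon d\Big)r_*,\qquad v_*=1+\epsilon(b-1),$$

$$m_*(r)=\max\Big\{\frac rd,\ \frac{c_*-r}{\epsilon}\Big\}. \tag{2}$$

The two branches of $m_*$ meet at $r_*$.

**Theorem 1.** *Assume (1). Every asymptotic equilibrium has the following properties.*

*(i) Its cost is $(v_*+o(1))R$, and $\hat X$ converges in law to the uniform distribution on $D$.*

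*(ii) Let $A\subset D$ be a closed box. The mean number of moves that a driver makes in $RA$, and the mean number of distinct spots that she tries there, both equal $R\int_A m_*(|x|)\,dx+o(R)$.*

*(iii) Outside the core $|z|\le r_*R$, the mean number of moves that do not approach the target is $o(R)$.*

**Theorem 2.** *Assume (1). The strategies $\mu^*_\lambda$ constructed in Sec. 6 have cost $(v_*+o(1))R$, and*

$$\inf_{\text{rules }\mu'}\mathcal C(\mu',\mu_\lambda^*)=(v_*+o(1))R .$$

By (ii), equilibrium drivers are prudent: inside the occupied ball they would accept almost every spot they pass. By (i), they nevertheless pay the meek price, since $v_*R$ is the cost of driving to distance $R$ and walking from there.

The decoupling approximation suggests where (2) comes from. Every spot is vacated at rate 1, so a traffic density $m$ leaves $1/m$ vacancies per unit of scaled length. The scaled remaining cost $u$ of an inbound driver then satisfies $u'=\epsilon-(u-r)/m$. Purely inbound traffic has $m=r/d$. Where this would make $u'$ negative, drivers prefer to linger, and the traffic grows until $u'=0$. With $u(1)=1$ one finds

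$$u_*(r)=\begin{cases}c_*& r\le r_*,\\[1mm] r+\dfrac{(1-\epsilon)(1-r^{d+1})}{(d+1)\,r^d}& r_*\le r\le1,\\[3mm] 1+\epsilon(r-1)&1\le r\le b.\end{cases} \tag{3}$$

The proofs do not use this heuristic. They use only the following identities, which can be checked directly. With $g_*=u_*-r$, the function $u_*$ is $C^1$ and

$$u_*'=\epsilon-\frac{(g_*)_+}{m_*}\ge0,\qquad \int_D m_*\,dx=\frac1{\epsilon(d+1)},\qquad \int_D|x|\,dx=\frac d{d+1}. \tag{4}$$

## 3. Dynamics of Vacancies

Fix any strategy. We build its steady state from independent Poisson processes on the whole time axis. *Arrivals* occur at rate $\lambda$, and each carries a plan and the coins that decide when the driver gives up. *Marks* occur at rate 1 at each spot and remove the car there, if any. The lot is emptied at arbitrarily early times, so these data determine it.

Besides the Mecke formula, we use two standard inequalities [12, Theorems 4.1, 18.7 and 20.4].

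- **Harris:** events that are increasing in the marks and decreasing in the arrivals are positively correlated.
- **Poincaré:** a square-integrable $F$ satisfies $\operatorname{Var}F\le\int \mathbb E(D_\omega F)^2\,d\omega$. Here $D_\omega F$ is the change caused by adding the point $\omega$, and $d\omega$ is the intensity.

A driver in a fuller lot tries every spot that she would try in an emptier one, and the order between the lots is preserved. Adding arrivals or deleting marks therefore only adds tries.

Moreover, adding one point produces two copies of the lot that differ in at most one spot. This *discrepancy* is the familiar second-class particle [13]. A mark at its spot destroys it. If a driver tries its spot, she parks there in the emptier copy and goes on in the fuller one. The discrepancy then jumps to the spot where she parks, or disappears if she gives up.

Fix $h>0$. Let $\xi_z$ be the indicator that $z$ is vacant at time 0 and has a mark in $[-h,0]$. Let $\alpha_z$ be the rate of drivers who try $z$.

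**Lemma 1.** $\ \mathbb E\xi_z\ge\int_0^h e^{-(1+\alpha_z)s}\,ds$.

*Proof.* Let $A_s$ be the event that nobody tries $z$ during $(-s,0]$. It does not depend on the marks at $z$ in $[-s,0]$, since the state of $z$ has no effect until $z$ is tried. Decomposing according to the last mark at $z$ gives $\mathbb E\xi_z=\int_0^he^{-s}\,\mathbb P(A_s)\,ds$. Cut $(-s,0]$ into $n$ equal intervals. The Harris inequality gives $\mathbb P(A_s)\ge(1-\alpha_zs/n)^n$ for large $n$, and we let $n\to\infty$. ∎

**Lemma 2.** *If $Y=\sum_zw_z\xi_z$ with $|w_z|\le1$, then*

$$\operatorname{Var}Y\le(\lambda+|\Lambda|)(4h+h^2/\theta).$$

*In particular, $\operatorname{Var}Y=o(M^2)$ when $h=K/R$ with $K$ fixed.*

*Proof.* Add a point at time $-s$. If $s\le h$, then $|D_\omega Y|\le2$. If $s>h$, then $|D_\omega Y|\le1$, and $D_\omega Y\neq0$ only if at time 0 the discrepancy sits at a spot marked during $[-h,0]$. It must have jumped there after that mark.

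Call a jump *fresh* if its destination has a mark that is later than the added point and at most $h$ old. Let $F$ be the total number of fresh jumps. By stationarity, the probability of a fresh jump during $[-h,0]$, integrated over $s$, is at most $h\,\mathbb EF$. It remains to show that $\mathbb EF\le h/\theta$.

Call a try *extra* if it is made in the fuller copy after the same driver has parked in the emptier one. Each extra try is preceded by a coin toss that destroys the discrepancy with probability $\theta$. The mean number of extra tries is thus at most $1/\theta$.

Now condition on all arrivals and on the history up to the added point. Reveal the later marks at a spot, up to the current time, only when that spot is tried in the fuller copy. This information determines the outcomes of all tries in both copies. A try leaves its spot occupied, so a fresh jump requires a previously unrevealed mark in an interval of length $h$. Each extra try therefore produces a fresh jump with conditional probability at most $h$, and $\mathbb EF\le h/\theta$.

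For $h=K/R$, the bound divided by $M^2$ is $O(1/M+1/(\theta\lambda))$, which vanishes by (1). ∎

## 4. Cost of Selfish Parking

Lemmas 1 and 2 guarantee a supply of vacancies to a deviating driver. We show that, in equilibrium, the resulting bound on her cost must be an equality.

### 4.1 The large-$\lambda$ limit

The number of parked cars is dominated by a Poisson variable of mean $\lambda$, while $|\Lambda|\sim b^d\lambda$. Hence a fixed positive fraction of the spots is vacant, except with exponentially small probability. Trying independent uniform spots then costs $O(R)$ on average, and it costs $O(R/\theta)$ in any configuration.

An asymptotic equilibrium therefore has $\mathbb ES=O(R)$. Its drivers give up with probability at most $\theta\,\mathbb ES=o(1)$.

Let $y_0,\dots,y_S$ be a driver's path. Define the traffic, the current and the density of tries by

$$m_\lambda=\frac1R\,\mathbb E\sum_{k=1}^S\delta_{\hat y_k},\qquad J_\lambda=\mathbb E\sum_{k=1}^S(\hat y_k-\hat y_{k-1})\,\delta_{\hat y_k},\qquad a_\lambda=\frac1\lambda\sum_z\frac{\alpha_z}{R}\,\delta_{\hat z}.$$

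It suffices to prove Theorem 1 along a subsequence on which these measures converge weakly on $B$, say to $m$, $J$ and $a$. We may also assume that the laws of $\hat y_0$ and $\hat X$ converge to $\gamma$ and $\nu$, and that the cost divided by $R$ converges to $v$.

Clearly $a\le m$ and $\sum_i|J_i|\le m$. Cars park at each spot at rate at most 1, so $\nu\le dx$. For $F\in C^1$, summing increments along the path gives

$$\int F\,d\nu-\int F\,d\gamma=\int\nabla F\cdot dJ. \tag{5}$$

By the definition of the cost,

$$v=\epsilon\,m(B)+\int|x|\,d\nu. \tag{6}$$

Let $m_0$ and $a_0$ be the densities of the absolutely continuous parts of $m$ and $a$. For $h=K/R$ we have $R\,\mathbb E\xi_z\le K$. Along a further subsequence, for every integer $K$, the measure $\lambda^{-1}\sum_zR\,\mathbb E\xi_z\,\delta_{\hat z}$ converges to some $q_K\,dx$ with $q_K\le K$. Lemma 1 implies

$$q_K\ge\int_0^Ke^{-a_0s}\,ds\qquad\text{a.e.} \tag{7}$$

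Indeed, the right side is convex in $a_0$, so it is the supremum of countably many affine functions. Each affine lower bound passes to the weak limit, and then to the absolutely continuous parts.

### 4.2 A deviating driver

We now allow plans to start at any spot. For a randomized plan, let $c(\sigma)$ be its expected cost given the configuration $\sigma$.

Call a number $s$ *attainable at* $y\in B$ if, along our subsequence, there are randomized plans with deterministic starting spots $z$ such that $\hat z\to y$ and $\mathbb E(c(\sigma)/R-s)_+\to0$. Let $u(y)$ be the infimum of the attainable numbers, and put $g(y)=u(y)-|y|$.

The uniform search above shows that $u$ is finite. Changing the starting spot shows that $u$ is $\epsilon$-Lipschitz. The equilibrium condition gives

$$u(y)\ge v\qquad\text{when }|y|=b. \tag{8}$$

**Lemma 3.** *Almost everywhere in $B$, $\ a_0\,(\epsilon-\|\nabla u\|_\infty)\ge g_+$.*

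*Proof.* On $\{g\le0\}$ this follows from the Lipschitz bound. Let $y$ range over a compact subset of $\{g>0,\ |y|<b\}$. Fix $K$, a signed coordinate vector $e$, and small numbers $0<\delta<t$.

Consider the following plan from $y$. Choose a uniform spot $z$ with $\hat z\in y+[-\delta,\delta]^d$, and try the spots $z+ke$ for $0\le k<\lfloor tR\rfloor$. If they are all occupied, continue with a plan that attains some $s>u(y+te)$ at $y+te$. Let $c'(\sigma)$ be the cost of that continuation.

Let $\Pi(\sigma)$ be the fraction of choices of $z$ whose segment contains a vacancy. With $N_z=\sum_k\xi_{z+ke}$,

$$\Pi\ge\operatorname{avg}_zN_z-\operatorname{avg}_z\binom{N_z}2 .$$

The first average gives each $\xi$ a weight $O(1/M)$. By Lemma 2 it converges in probability to $\int_0^tq_K^\delta(y+\tau e)\,d\tau$, where $q^\delta_K$ is the average of $q_K$ over the centered cube of side $2\delta$.

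In the second average, bound $N_z$ by the number of spots of the segment that are marked during $[-h,0]$. The lines parallel to $e$ then contribute independently and with bounded variance, and there are of order $M$ of them. This average is thus at most $K^2t^2/2+o(1)$ in probability. Hence $\Pi\ge\Pi_0-o(1)$ in probability, where

$$\Pi_0=\int_0^tq_K^\delta(y+\tau e)\,d\tau-\frac{K^2t^2}2 .$$

The driver gives up on the segment with probability $o(1)$, so

$$\frac{c}{R}\le\epsilon t+O(\delta)+\Pi\,(|y|+t)+(1-\Pi)\frac{c'}R+o(1).$$

For small $t$ we have $s>|y|+t$. Using $c'/R\le s+(c'/R-s)_+$, we see that $\epsilon t+O(\delta)+s-\Pi_0(s-|y|-t)$ is attainable at $y$. Letting $s\downarrow u(y+te)$ gives

$$u(y)-u(y+te)+g(y)\int_0^tq_K^\delta(y+\tau e)\,d\tau\le\epsilon t+O(\delta)+O_K(t^2).$$

Integrate against a nonnegative test function and let $\delta\to0$. Then divide by $t$ and let $t\to0$. We obtain $-\partial_eu+gq_K\le\epsilon$ a.e. Finally, maximize over $e$ and let $K\to\infty$ in (7). ∎

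### 4.3 The bound is attained

The traffic may have a singular part, so we need a chain rule. Extend $u$ to an $\epsilon$-Lipschitz function on $\mathbb R^d$. Let $u_\eta$ and $r_\eta$ be mollifications of $u$ and of $r=|x|$, and put $j=dJ/dm$. Along a sequence $\eta\to0$, the functions $j\cdot\nabla u_\eta$ and $j\cdot\nabla r_\eta$ have weak-* limits $\dot u$ and $\dot r$ in $L^\infty(m)$. For every $C^1$ function $\Psi(r,u)$, Eq. (5) becomes

$$\int\Psi\,d\nu-\int\Psi\,d\gamma=\int(\Psi_r\,\dot r+\Psi_u\,\dot u)\,dm. \tag{9}$$

Choose a Lebesgue-null set $Z$ that carries the singular part of $m$ and off which $\nabla u_\eta\to\nabla u$. Set $p=\epsilon$ on $Z$ and $p=\|\nabla u\|_\infty$ elsewhere. Then $|\dot r|\le1$ and $|\dot u|\le p$. Lemma 3 gives $(\epsilon-p)\,m\ge(\epsilon-p)\,a\ge g_+dx$. Using (8), (9) and (6),

$$\begin{aligned}v-\int u\,d\nu&\le\int u\,d\gamma-\int u\,d\nu=-\int\dot u\,dm\le\int p\,dm\\&\le\epsilon\,m(B)-\int_B g_+\,dx\le\epsilon\,m(B)-\int g\,d\nu=v-\int u\,d\nu .\end{aligned}$$

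Every inequality is therefore an equality:

$$\begin{gathered}u=v\quad\gamma\text{-a.e.},\qquad \dot u=-p\quad m\text{-a.e.},\qquad(\epsilon-p)\,m=(\epsilon-p)\,a=g_+\,dx,\\ \nu=dx\ \text{ on }\{g>0\},\qquad\nu\{g<0\}=0 .\end{gathered} \tag{10}$$

In particular, $p=\epsilon$ holds $m$-a.e. on $\{g\le0\}$.

*Proof of Theorem 1(i).* Define $r_0$ by $v=r_0+\epsilon(b-r_0)$. From (8) and the Lipschitz bound,

$$u(x)\ge(1-\epsilon)r_0+\epsilon|x| . \tag{11}$$

Thus $g>0$, and hence $\nu=dx$, on $B\cap\{|x|<r_0\}$. Since $\nu$ is a probability measure and $b>1$, we get $r_0\le1$ and $v<b$.

Next we show that nobody parks beyond $r_0$. Take $\chi\in C^1$ with $0\le\chi'\le1$ and $\chi=0$ on $[0,\infty)$. Put $w=u+\frac\epsilon{1-\epsilon}\chi(g)$. Wherever $\chi'(g)>0$ we have $\dot u=-\epsilon$, and so $\dot u-\dot r\le1-\epsilon$. Hence

$$\dot w:=\dot u+\frac{\epsilon}{1-\epsilon}\,\chi'(g)\,(\dot u-\dot r)\le0\qquad m\text{-a.e.}$$

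Apply (9) to nondecreasing functions of $w$. It follows that, $\nu$-a.e., $w$ is at most its value at the gates, which is $v+\frac\epsilon{1-\epsilon}\chi(v-b)$. This value tends to $r_0$ as $\chi\to\min(\cdot,0)$. Since $g\ge0$ and $w=u$ hold $\nu$-a.e.,

$$|x|\le u(x)\le r_0\qquad\nu\text{-a.e.} \tag{12}$$

Together with $\nu\le dx$, this forces $r_0=1$ and $\nu=\mathbf 1_D\,dx$. Thus $v=v_*$. ∎

## 5. The Cruising Core

From (10)–(12) and continuity, $g>0$ in $D$, $g=0$ on $\partial D$, and $g\le0$ outside $D$. To identify $u$, we test it against both the true current and the purely radial current. Testing against two currents is the usual route to uniqueness in mean-field games [14]. Here the appropriate test function is the radius $\rho$ for which the rescaled profile $\rho\,u_*(r/\rho)$ passes through the point $(r,u)$.

For $r\ge0$ and $u>\epsilon r$, with $g=u-r$, define

$$(\rho,P)=\begin{cases}\Big(\dfrac{u-\epsilon r}{1-\epsilon},\ \ \epsilon\Big)&g\le0,\\[3mm]\Big(\Big[r^{d+1}+\dfrac{(d+1)\,r^dg}{1-\epsilon}\Big]^{\frac1{d+1}},\ \ \epsilon-\dfrac{g}{r/d}\Big)&0\le g\le\epsilon r/d,\\[3mm](u/c_*,\ \ 0)&g\ge\epsilon r/d .\end{cases}$$

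Both functions are continuous, and $\rho_r=-P\rho_u$ in each region. Since $\rho$ is homogeneous of degree one, $\rho_u=\rho/(u-rP)>0$. Hence $\rho$ is $C^1$. Also $\rho(r,u_*(r))=1$.

*Proof of Theorem 1(ii) and (iii).* Evaluate $\rho$ and $P$ at $(|x|,u(x))$, which is allowed by (11). We have $\rho=1$ on $\partial D$ and $\gamma$-a.e. Outside $D$, $P=p=\epsilon$ holds $m$-a.e. Therefore (9), (10) and $\dot r\ge-1$ give

$$\int_D(\rho-1)\,dx=\int\rho_u(\dot u-P\dot r)\,dm\le\int_D\rho_u(P-p)\,dm .$$

On the other hand, integration by parts against the vector field $x/d$ gives

$$\int_D(\rho-1)\,dx=\int_D\frac rd\,\rho_u\,(P-\partial_ru)\,dx,\qquad\text{where }\partial_ru=\frac{x\cdot\nabla u}{r}\le p .$$

Subtracting,

$$\int_D\rho_u(p-P)\Big(m_0-\frac rd\Big)dx+\int_{D\cap Z}\rho_u(\epsilon-P)\,dm+\int_D\frac rd\,\rho_u(p-\partial_ru)\,dx\le0. \tag{13}$$

By (10), $p=\epsilon-g/m_0\ge0$ a.e. in $D$. Thus $p$ and $P$ are the values of the nondecreasing function $s\mapsto(\epsilon-g/s)_+$ at $s=m_0$ and at $s=r/d$. All three integrands in (13) are therefore nonnegative, and so they vanish.

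It follows that $\partial_ru=p=P$ a.e. in $D$, that is, $x\cdot\nabla\rho=0$. Hence $\rho=1$ and $u=u_*$ in $D$. Since $P<\epsilon$ in $D$, we also get $m(D\cap Z)=0$. Now (10) and (4) give $a=m=m_*\,dx$ in $D$, which is (ii).

From (6) and (4), $m(B)=b-1+\int_Dm_*\,dx$. Consequently

$$m\{|x|\ge r_*\}=b-1+\int_{r_*}^1r^d\,dr=\int\big(b-\max(|x|,r_*)\big)\,d\nu .$$

The left side counts all moves outside the core, and the right side is the net inward displacement there. Their equality proves (iii). ∎

## 6. An Explicit Strategy and Comparison with Adaptive Rules

A driver who reacts to the vacancies she passes might exploit correlations that a plan cannot. We now construct a strategy that leaves nothing to exploit at leading order.

Fix a small $t>0$. We let $\lambda\to\infty$ first and $t\to0$ afterwards. The constants $C$, $c$ and those in $O(\cdot)$ do not depend on $t$ unless indicated.

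### 6.1 The strategy

Let $n=\lfloor tR\rfloor$, $r_j=jt$ and $\beta=C_0\sqrt t$, where $C_0$ is a large constant. Let $N$ be the largest integer with $r_N^d\le1-\beta$.

Cut $\mathbb R^d$ into finitely many convex polyhedral cones $\Gamma$, each contained in an orthant and meeting the unit sphere in a set of diameter at most $t^2$. Write $|\Gamma|$ for the measure of $\Gamma\cap D$. For each cone, fix an outward lattice path of $n$ sites that stays within bounded distance of a ray of $\Gamma$.

For $1\le j<N$, the *block* $(\Gamma,j)$ consists of those translates of this path, in all $W$ layers, that start at $|z|=jn$ and lie in the interior of $\Gamma$. We call them *tracks*. They are disjoint. By convexity, only starting points within bounded distance of $\partial\Gamma$ are lost, so the number of tracks is

$$L=(1+o(1))\,|\Gamma|\,d\,r_j^{d-1}M .$$

The block contains $Ln\sim\lambda|\Gamma|\,d\,r_j^{d-1}t$ spots, and

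$$0\le r_{j+1}^d-r_j^d-d\,r_j^{d-1}t=O(t^2). \tag{14}$$

After rescaling, the remaining spots with $|z|<Nn$ approximate a compact polyhedral set of positive measure $O(t)$. Cover a neighborhood of this set by small cubes of at most twice its measure, and list these spots along Hamiltonian paths of the cubes. Cut the list into tracks of $\lfloor\sqrt tR\rfloor$ spots, completing the last one with unused spots. These tracks form one more block, the *remainder*. It has $L\le C\sqrt tM$ tracks, with $L$ of order $M$ for fixed $t$. Driving along a uniformly chosen one takes $O(R)$ moves on average.

A *pass* through a block means choosing one of its tracks uniformly and trying its spots in order. The strategy $\mu^t$ is as follows.

1. With probability $\beta$, make one pass through the remainder.
2. Otherwise, choose a cone $\Gamma$ with probability $|\Gamma|$ and enter at a gate in $\Gamma$. For $j=N-1,\dots,1$, make $k_j$ passes through $(\Gamma,j)$, alternately inward and outward. The $k_j$ are independent, each takes at most two consecutive odd values, and $\mathbb Ek_j=m_*(r_j)/(r_j/d)$.
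3. If still unparked, try independent uniform spots among those that belong to no block.

Thus $k_j=1$ outside the core, while inside it drivers cruise back and forth as they drift toward the target.

### 6.2 Ages of the tracks

Assign the number $\kappa=m_*(r_j)$ to the block $(\Gamma,j)$, and $\kappa=\max_{[0,1]}m_*$ to the remainder. Then $\kappa\ge r_*/d$, and $\kappa\ge m_*(|\hat z|)-O(t)$ for the spots of the block that lie in $RD$.

Define the *age* $\tau_\ell$ of a track $\ell$ as $R$ times the time since a pass last found all of $\ell$ occupied.

**Lemma 4.** *With probability tending to 1, every block satisfies, for all $K\ge1$,*

$$\frac1L\sum_\ell\tau_\ell\le\frac1\kappa+C\sqrt t,\qquad\frac1L\sum_\ell\tau_\ell\mathbf 1_{\{\tau_\ell>K\}}\le C(e^{-cK}+\sqrt t). \tag{15}$$

*Proof.* Let $F(s)$ be the number of passes through the block during $[-s/R,0]$ made by drivers who leave it still searching.

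*The mean of $F$.* Cars park in a block at a rate no larger than its number of spots, and a fraction $o(1)$ of the drivers give up in blocks. By (14), drivers leave $(\Gamma,j)$ still searching at rate at least $\lambda|\Gamma|r_j^d-o(\lambda)$. Those who stop in this block have $k_j\le\mathbb Ek_j+2$. The passes counted by $F$ therefore have rate at least

$$\lambda|\Gamma|r_j^d\,\mathbb Ek_j-2Ln-o(\lambda)=(\kappa-2t-o(1))\,LR .$$

For the remainder the rate is at least $\lambda(C_0\sqrt t-Ct)\ge\kappa LR$, if $C_0$ is large enough. In both cases $\mathbb EF(s)\ge(\kappa-3t)Ls$.

*The fluctuations of $F$.* The blocks $(\Gamma,i)$ with $i\ge j$ evolve autonomously, and so does the remainder. This is the spatial causality used in [1]. One added Poisson point changes the set of drivers leaving such a subsystem by at most one driver, because that driver takes the discrepancy with her. The Poincaré inequality and stationarity give $\operatorname{Var}F(s)=O_t(Ms)$.

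Apply Chebyshev's inequality at $s=t(1+t)^i$, $i\ge0$, and use the monotonicity of $F$. With probability $1-O_t(1/M)$,

$$F(s)\ge\kappa'Ls\quad\text{for all }s\ge t,\qquad\text{where }\kappa'=\kappa-Ct. \tag{16}$$

*The ages.* Toss the coins of each pass in advance, and call the pass *patient* if none of them says to give up. The passes counted by $F$ are patient. For fixed $s$, the first $\lfloor\kappa'Ls\rfloor$ patient passes after time $-s/R$ use independent uniform tracks, independently of the marks. Let $A_\ell(s)$ be the number of them that use $\ell$. Let $A'_\ell(s)$ be the number of marks on $\ell$ during $[-2s/R,0]$. It is Poisson with mean at most $2s\sqrt t$.

Suppose that (16) holds and $\tau_\ell>s\ge t$. Choose $i\ge0$ with $2^is<\tau_\ell\le2^{i+1}s$. Every patient pass along $\ell$ since $\ell$ was last found full has ended in parking, and each of these required its own mark. Hence

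$$A_\ell(s)=0\qquad\text{or}\qquad A'_\ell(2^is)\ge\max\{1,A_\ell(2^is)\}.$$

The first event has probability $e^{-\kappa's}+o(1)$. For the second, write $s'=2^is$. Its probability is at most

$$\mathbb E\big[2^{A'_\ell(s')};\,A'_\ell(s')\ge1\big]\ \mathbb E\,2^{-A_\ell(s')}\le C\sqrt t\,s'e^{-cs'} .$$

For fixed $s$ and $i$, the fraction of tracks on which either event occurs has variance $O(1/L)$. This is because changing one choice of track, or the marks on one track, changes the fraction by at most $2/L$.

Let $\varphi(s)$ be the fraction of tracks with $\tau_\ell>s$. Sum over $i$, integrate over $s\ge t$, and use dominated convergence in $L^1$. With probability tending to 1,

$$\int_0^\infty\big(\varphi(s)-e^{-\kappa s}\big)_+\,ds\le C\sqrt t .$$

The two averages in (15) are at most $\int_0^\infty\varphi$ and $2\int_{K/2}^\infty\varphi$, respectively. ∎

### 6.3 Cost of the strategy

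A block spot can be vacant only if it has been marked since its track was last found full. By Lemma 4, a fraction $1-o(1)$ of each block is thus occupied. The parking rate in a block is therefore asymptotic to its number of spots.

By (14), a fraction $|\Gamma|(r_j^d+O(t))$ of all drivers reaches $(\Gamma,j)$. A pass through this block, including the transfer to the next track, takes at most $(t+O(t^2))R$ moves. Since $\mathbb Ek_j=O(1/r_j)$, the mean number of moves in step 2 is at most

$$R\Big[b-1+\sum_jr_j^d\,t\,\mathbb Ek_j+O(\sqrt t)\Big]=R\Big[b-1+\int_Dm_*\,dx+O(\sqrt t)\Big].$$

Only a fraction $O(\sqrt t)$ of the drivers uses step 1 or step 3. The number of cars outside the blocks thus has mean $O(\sqrt t\,\lambda)$. Its variance is $O(\lambda)$ by the Poincaré inequality, since a discrepancy dies at rate at least 1. So step 3 costs $O(R)$ on average, except in configurations of probability $O(1/\lambda)$. Those contribute $O(R/(\theta\lambda))=o(R)$.

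Finally, $\mathbb E|X|=(d/(d+1)+O(\sqrt t))R$. By (4),

$$\mathcal C(\mu^t,\mu^t)\le\big(v_*+O(\sqrt t)\big)R. \tag{17}$$

### 6.4 No rule does better

Condition on the arrivals and on the outcomes of all past tries. The marks at a spot since its last try have not been examined. The spots are therefore conditionally independent, and a spot $z$ on a track $\ell$ is vacant with a probability $\pi_z\le\tau_\ell/R$.

The dynamics is invariant under permutations of the tracks within each block. We may thus generate the lot in three stages.

1. Sample the *records* $(\tau_\ell,(\pi_z)_{z\in\ell})$ and the states of all spots outside the blocks.
2. Assign the records of each block to its tracks by a uniform random permutation.
3. Take independent uniform variables $U_z\in[0,1]$, and make a block spot vacant if $U_z\le\pi_z$.

We condition on the first stage. By Lemma 4, and since costs are nonnegative, we may assume that it satisfies (15). We may also assume that the rule has conditional expected cost at most $v_*R$, as otherwise there is nothing to prove.

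Fix $H,K\ge1$, and follow the driver for $S'=\min(S,\lfloor HR\rfloor)$ moves. Put $\psi=(g_*)_+/m_*$ and

$$Q=\frac1R\sum_{k=1}^{S'}\psi(|\hat y_k|)-\max\big\{(g_*)_+(|\hat y_k|):\ k\le S',\ y_k\text{ is a vacant block spot}\big\},$$

where an empty maximum is 0. Note that $|Q|\le CH$.

*Reduction to $Q$.* By (4), the quantity $\epsilon k+R\,u_*(|\hat y_k|)$ increases by at least $\psi(|\hat y_k|)-o(1)$ at the $k$th move. It starts at $(v_*+o(1))R$. If the driver parks by move $S'$, her cost is its final value minus $R\,g_*(|\hat X|)$. Outside the blocks $g_*\le C\sqrt t$, so her cost is then at least $(v_*+Q-C\sqrt t-o(1))R$.

If she has not parked by move $S'$, the same bound holds after subtracting $v_*R$, because $u_*\le v_*$. This case has probability at most $v_*/(\epsilon H)+\theta HR$. Hence

$$\mathbb E[\text{cost}]/R\ge v_*+\mathbb EQ-C\sqrt t-C/H-o(1). \tag{18}$$

*A truncated lot.* Run the same rule in the lot where a block spot is vacant only if $U_z\le\min(\pi_z,K/R)$. At the first visit to a block spot, reveal whether $U_z\le K/R$. If so, call $z$ a *candidate*, reveal $U_z$, and *open* its track by revealing the record assigned to it. This information determines the run.

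The mean number of candidates is at most $KH$. Except with probability $o(1)$, fewer than $\sqrt M$ tracks are opened. Until that many are opened, the record of an unopened track is uniform among all but $o(L)$ of the records of its block. The bounds (15) therefore hold for its conditional expectations, up to a factor $1+o(1)$.

We discard three events.

- A candidate is met on a track that is already open. A track has at most $\sqrt tR$ spots, so this has probability at most $K^2H\sqrt t$.
- An opened track has $\tau_\ell>K$. By (15), this has probability at most $CH(e^{-cK}+\sqrt t)$.
- A visited spot on a track that is never opened is vacant in the true lot. Given the run, its $U_z$ is uniform on $(K/R,1]$. There are at most $HR$ such spots, so by (15) this also has probability at most $CH(e^{-cK}+\sqrt t)$.

Outside the last two events, the true and truncated lots agree at every visited spot, so the two runs coincide.

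Outside the first event, the maximum in $Q$ for the truncated run is at most the sum of $(g_*)_+$ over the vacancies found on tracks that were unopened until then. By (15), the $k$th move contributes at most $(\psi(|\hat y_k|)+C\sqrt t)/R$ to this sum in conditional expectation. The first term of $Q$ compensates for these contributions, up to $CH\sqrt t$. Using $|Q|\le CH$ on the discarded events, we obtain in the true lot

$$\mathbb EQ\ge-CH^2\big(e^{-cK}+K^2\sqrt t\big)-o(1). \tag{19}$$

*Proof of Theorem 2.* The estimates (18) and (19) are uniform over rules. Let $\lambda\to\infty$, then $t\to0$, then $K\to\infty$, and finally $H\to\infty$. The lower bound on the scaled cost tends to $v_*$, and so does the upper bound (17). Hence $\mu_\lambda^*=\mu^{t(\lambda)}$ has the stated properties whenever $t(\lambda)\to0$ slowly enough. ∎

## 7. Discussion

In a wide lot, the self-consistent advice is to drive toward the target, take the first vacancy once you are among the parked cars, and start cruising at the radius $r_*R$. In a planar lot where driving is three times as fast as walking, $r_*=(4/7)^{1/3}\approx0.83$, and about 69% of the drivers park in the cruising core.

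Faster cars do not shorten the trip from the edge of the occupied ball to the target. By (4), the mean distance driven inside the ball is $R/(\epsilon(d+1))$, which is $1/\epsilon$ times the direct distance from its edge to the spot eventually taken. Cruising absorbs exactly the advantage of driving over walking.

How much could be gained by cooperation? Under (1),

$$\inf_\mu\mathcal C(\mu,\mu)=\Big[\epsilon(b-1)+\frac{d+\epsilon}{d+1}+o(1)\Big]R. \tag{20}$$

For the lower bound, every driver pays at least $\epsilon\lfloor bR\rfloor+(1-\epsilon)|X|$, and $\nu\le dx$ for any strategies of cost $O(R)$. For the upper bound, let drivers use an equilibrium for a parameter $\epsilon'\in(\epsilon,1)$. By Theorem 1, they make $(b-1+1/(\epsilon'(d+1))+o(1))R$ moves on average and park uniformly in the ball. Now let $\epsilon'\to1$.

Apart from the unavoidable approach cost $\epsilon(b-1)R$, selfishness thus multiplies the cost by $(d+1)/(d+\epsilon)$, which is $3/(2+\epsilon)$ in the plane. The toll $(1-\epsilon/\epsilon')(bR-|X|)$ turns the game into the one with parameter $\epsilon'$. A linear toll therefore brings the driving and walking cost of every equilibrium arbitrarily close to (20).

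The single lane of [1] is different. Whatever the other drivers do, the number of cars in the first $k$ spots is dominated by an Erlang loss system with $k$ servers. These spots are thus all occupied with probability at most $(1-k/\lambda)_++o(1)$, and the nearest vacancy has mean distance at most $(1/2+o(1))\lambda$. Counting from distance $\lambda$, an optimistic driver pays at most $(1+3\epsilon+o(1))\lambda/2$. For $\epsilon<1/3$ this is below the meek cost $\lambda$, so the conclusion of Theorem 1(i) fails. We have not determined the one-lane equilibrium.

Two questions also remain for wide lots. Theorem 2 allows arbitrary deviations, but Theorem 1 classifies only populations that follow plans. A population of adaptive drivers might sustain other equilibria by using the pattern of parked cars as a signal. We also do not know whether the planar solution survives for infinitely patient drivers. In that case the natural fluctuations $\sqrt\lambda$ in the number of cars are as large as the number $\lambda/R$ of vacancies, and Lemma 2 no longer controls them.
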